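# A Short Primal Proof of the Local Convexification of Power Flow Equations

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper revisits a theorem of Madani, Lavaei and Baldick on a semidefinite programming (SDP) relaxation of the power flow equations. Suppose that the flat voltage profile is observable and spans the null space of a positive semidefinite cost matrix. The theorem says that the SDP then recovers every nearby voltage vector, up to phase, from noiseless measurements. We prove it by taking one limit of normalized error matrices, without Lagrange multipliers, duality or eigenvalue perturbation. We also give a short proof of the same authors' error bound for noisy measurements, with the same constant. As in their work, this bound requires an observable state with a dual certificate, and a sufficiently heavy least absolute value penalty. Their assertion that the scale factor in the bound is strictly positive holds exactly when the optimal matrix is nonzero.**

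## I. Introduction

The steady state of an electrical network with $n$ buses is described by a vector $v\in\mathbb C^n$ of nodal voltages. Meters report squared voltage magnitudes, power injections and line flows, and each of these is a Hermitian quadratic form in $v$. Finding the state therefore means solving a system of quadratic equations. This task is the power flow (PF) problem when the readings are exact, and the power system state estimation (PSSE) problem when they are noisy.

### A. Power Flow Problem

Madani, Lavaei and Baldick [1] replace $vv^*$ by a positive semidefinite matrix $W$ and minimize a linear cost $\langle M,W\rangle$ subject to the measurement equations. Their main recovery theorem [1, Theorem 1] has two hypotheses. The measurement Jacobian must have rank $2n-1$ at the all-ones vector $\mathbf 1_n$, and $M$ must be positive semidefinite with null space spanned by $\mathbf 1_n$. The conclusion is that $vv^*$ is the unique minimizer for every true state $v$ near $\mathbf 1_n$.

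We prove this theorem in full, for any number of arbitrary Hermitian measurements. If recovery failed arbitrarily close to $\mathbf 1_n$, the normalized errors would have a nonzero limit point. The hypothesis on $M$ forces this limit to have the form $\mathbf 1_nh^*+h\mathbf 1_n^*$, and the hypothesis on the Jacobian then forces it to vanish.

### B. Power Systems State Estimation

For noisy data, [1] adds a weighted least absolute value (WLAV) penalty to the cost. Suppose that the true state $v$ is observable and has a dual certificate, and that the penalty weight is at least an explicit threshold. Then [1, Theorem 3] bounds the distance from any optimal matrix to some multiple $\alpha vv^*$.

We obtain the same bound by choosing $\alpha$ so that the two traces agree. This replaces the block decomposition and Schur complement estimate of [1] with the expansion of one square. One degenerate case needs a correction: [1] asserts $\alpha>0$, which is impossible when the optimal matrix is zero. If the weight strictly exceeds the threshold, we also show that the distance to $vv^*$ itself is at most a constant times the noise level.

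### C. Related Work

The recovery theorem originates in the conference paper [2], and [3] gives a counterpart for polynomial equations around a general nominal point. The proof in [1] passes through two lemmas on duality, two propositions on dual certificates, and an eigenvalue perturbation lemma from [2].

The simplest earlier route that we know is the streamlined form of this method due to Cifuentes, Agarwal, Parrilo and Thomas [4, Lemma 2.4 and Proposition 3.2]. Applied to the PF problem, it has four steps:

1. Solve the stationarity equations for a multiplier at each nearby state, using the persistence of the rank of the Jacobian.
2. Show that these multipliers can be chosen to converge as the state tends to $\mathbf 1_n$.
3. Use continuity of eigenvalues to show that the dual matrix stays positive semidefinite of corank one.
4. Deduce optimality and uniqueness from duality and complementary slackness.

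The proof below constructs no multipliers. Extracting one convergent subsequence replaces steps 1–3. What remains of step 4 is a short linear algebra lemma, used at the nominal point only. Like [1, Theorem 1], the argument gives no numerical radius, and the multiplier method remains useful for testing whether a particular state is recovered.

The ingredients are standard. Lemma 1 uses the splitting of an error matrix into a tangent part and a positive semidefinite normal part, as in the PhaseLift analysis of Candès, Strohmer and Voroninski [5, Section 2]. Proving uniqueness by excluding feasible descent directions is the viewpoint of [6]. Passing to limits of normalized differences is classical in optimization, and the link between sharp minima and linear noise bounds is developed in [7] and [8]. The point here is to let the true state move during the limit, so that a test at one point settles a whole neighborhood.

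In the noisy case, the opening comparison of objective values is that of [1] and [9]. The closing matrix inequality is the familiar estimate of the Frobenius distance between a density matrix and a pure state in terms of their overlap.

### D. Notations

Throughout, $n\ge2$. We write $\mathbb H^n$ for the Hermitian $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{trace}\{XY\}$ and Frobenius norm $\|\cdot\|_F$. The imaginary unit is $\mathrm i$, and $(\cdot)^*$ is the conjugate transpose. For $v\ne0$, the orthogonal projector onto $v^\perp$ is
$$P_v=I-\frac{vv^*}{\|v\|_2^2}.$$

## II. Preliminaries

### A. Power Flow Equations

Fix measurement matrices $M_1,\dots,M_m\in\mathbb H^n$, and let
$$\mathcal A(W)=\big(\langle M_1,W\rangle,\dots,\langle M_m,W\rangle\big)\in\mathbb R^m .$$
A state $v$ and a noise vector $\omega\in\mathbb R^m$ produce the data
$$x=\mathcal A(vv^*)+\omega. \tag{1}$$
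No other property of the network is used.

### B. Sensitivity Analysis

The data do not determine the global phase of $v$. Following [1], fix a reference bus $\rho$ and normalize the state to lie in the real vector space
$$\mathcal E=\{h\in\mathbb C^n:\operatorname{Im}h_\rho=0\},$$
which has dimension $2n-1$.

**Definition 1.** *A state $v\in\mathcal E$ is observable if the linear map $h\mapsto\mathcal A(vh^*+hv^*)$ is injective on $\mathcal E$.*

This map is the derivative of the noiseless measurements at $v$. Its injectivity is therefore the full rank condition on the Jacobian in [1, Definition 2].

An observable state has $v_\rho\neq0$. Otherwise $\mathrm iv\in\mathcal E$ would lie in the kernel, so that $v=0$ and the whole map would vanish. Consequently, any $h\in\mathbb C^n$ can be moved into $\mathcal E$ by adding a real multiple of $\mathrm iv$, and this shift does not change $vh^*+hv^*$. For observable $v$ and every $h\in\mathbb C^n$, we thus have
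$$\mathcal A(vh^*+hv^*)=0\quad\Longrightarrow\quad vh^*+hv^*=0. \tag{2}$$

**Assumption 1.** *The flat profile $\mathbf 1_n$ is an observable state.*

## III. Convexification of Power Flow Problem

For a cost matrix $M\in\mathbb H^n$ and an input $x\in\mathbb R^m$, the relaxation of [1] is
$$\underset{W\in\mathbb H^n}{\text{minimize}}\ \ \langle M,W\rangle\qquad\text{subject to}\qquad\mathcal A(W)=x,\quad W\succeq0. \tag{3}$$

**Definition 2.** *The recovery region $\mathcal R(M)$ consists of those $v\in\mathbb C^n$ for which $vv^*$ is the unique minimizer of* (3) *with input $x=\mathcal A(vv^*)$.*

**Assumption 2.** *The matrix $M$ is positive semidefinite, and its null space is spanned by $\mathbf 1_n$.*

The main result is the following. Its last sentence is [1, Theorem 1].

**Theorem 1.** *Let $u$ be observable, and let $M\succeq0$ have null space spanned by $u$. Then $\mathcal R(M)$ contains a neighborhood of $u$ in $\mathbb C^n$. In particular, under Assumptions 1 and 2, $\mathbf 1_n$ is an interior point of $\mathcal R(M)$.*

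*Proof.* See Section V. □

### A. Region of Recoverable Voltages

Dual certificates play no part in the proof of Theorem 1. We recall them because they occur in the hypotheses of other results of [1].

**Definition 3.** *Given $M\in\mathbb H^n$ and $\lambda\in\mathbb R^m$, put $H=M+\sum_r\lambda_rM_r$, and let $\kappa$ be the sum of the two smallest eigenvalues of $H$. The vector $\lambda$ is a dual certificate for $v\in\mathcal E$ if $\kappa>0$ and*
$$\langle H,vh^*+hv^*\rangle=0\qquad\text{for all }h\in\mathcal E. \tag{4}$$

Equation (4) is the coordinate-free form of [1, (15a)]. If $v$ is observable, the shift used for (2) extends (4) to all $h\in\mathbb C^n$, and the choice $h=Hv$ gives $Hv=0$. A negative eigenvalue alongside this zero eigenvalue would give $\kappa<0$. Hence the two smallest eigenvalues are $0$ and $\kappa$, so that
$$Hv=0,\qquad H\succeq\kappa P_v. \tag{5}$$

In [1], the recovery theorem is deduced from the next statement [1, Proposition 1]. Here the deduction runs the other way.

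**Corollary 1.** *Let $M\in\mathbb H^n$. Every observable state that has a dual certificate is an interior point of $\mathcal R(M)$.*

*Proof.* On the feasible set of (3), the costs $\langle H,W\rangle$ and $\langle M,W\rangle$ differ by the constant $\lambda^{\mathrm T}x$. Thus $\mathcal R(M)=\mathcal R(H)$, and Theorem 1 applies to $H$ by (5). □

## IV. Convexification of State Estimation Problem

Fix weights $\sigma_1,\dots,\sigma_m>0$, and let $\phi(\nu)=\sum_r|\nu_r|/\sigma_r$ be the WLAV norm. For $\mu>0$, the penalized problem of [1] is
$$\underset{W\in\mathbb H^n,\ \nu\in\mathbb R^m}{\text{minimize}}\ \ \langle M,W\rangle+\mu\,\phi(\nu)\qquad\text{subject to}\qquad\mathcal A(W)+\nu=x,\quad W\succeq0. \tag{6}$$
The next theorem is the error bound of [1, Theorem 3]. Assumptions 1 and 2, which are listed there, are not needed.

**Theorem 2.** *Let $v$ be observable with dual certificate $\lambda$, let $\kappa$ be as in Definition 3, and suppose that*
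$$\mu\ge\mu_0:=\max_r|\sigma_r\lambda_r|.$$
*Then every minimizer $(W,\nu)$ of* (6) *with input* (1) *satisfies*
$$\|W-\alpha vv^*\|_F\le2\sqrt{\frac{\mu\,\phi(\omega)\operatorname{trace}\{W\}}{\kappa}},\qquad\text{where}\quad\alpha=\frac{\operatorname{trace}\{W\}}{\|v\|_2^2}. \tag{7}$$
*The factor $\alpha$ is positive unless $W=0$.*

*Proof.* See Section V. □

**Remark 1.** The statement in [1] asserts $\alpha>0$ without excluding $W=0$. In that case the right side of (7) vanishes, so no positive $\alpha$ can work. Section VI shows that this case occurs under all the hypotheses of [1]. The exception is therefore unavoidable.

The lemma behind Theorem 1 also gives a linear rate when $\mu$ is above the threshold.

**Proposition 1.** *In the setting of Theorem 2, suppose that $\mu>\mu_0$. There is a constant $C$, depending only on $\mathcal A,M,v,\lambda,\sigma$ and $\mu$, such that for every $\omega$, every minimizer satisfies*
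$$\|W-vv^*\|_F\le C\,\phi(\omega).$$

*Proof.* See Section V. □

## V. Proofs

**Lemma 1.** *Let $u$ be observable, and let $M\succeq0$ have null space spanned by $u$. If $D\in\mathbb H^n$ satisfies*
$$\mathcal A(D)=0,\qquad\langle M,D\rangle\le0,\qquad P_uDP_u\succeq0, \tag{8}$$
*then $D=0$.*

*Proof.* Write $D$ in an orthonormal eigenbasis of $M$ whose first vector is $u/\|u\|_2$. The eigenvalues of $M$ are $0$ and some $\tau_2,\dots,\tau_n>0$. By (8), the block $(D_{jk})_{j,k\ge2}$ is positive semidefinite and $\sum_{j\ge2}\tau_jD_{jj}\le0$. The block thus has zero diagonal, and so it vanishes. Only the first row and column of $D$ remain, which means that $D=uh^*+hu^*$ for some $h\in\mathbb C^n$. Now (2) gives $D=0$. □

*Proof of Theorem 1:* Suppose, to the contrary, that some sequence of nonzero vectors $v_k\notin\mathcal R(M)$ converges to $u$. For the input $\mathcal A(v_kv_k^*)$, the matrix $v_kv_k^*$ is feasible for (3) but is not its unique minimizer. Hence there is a feasible $W_k\ne v_kv_k^*$ whose cost is no larger. Put
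$$D_k=\frac{W_k-v_kv_k^*}{\|W_k-v_kv_k^*\|_F}.$$
Then
$$\mathcal A(D_k)=0,\qquad\langle M,D_k\rangle\le0,\qquad P_{v_k}D_kP_{v_k}\succeq0,$$
where the last relation holds because $P_{v_k}v_k=0$ and $W_k\succeq0$. A subsequence of $(D_k)$ converges to some $D$ with $\|D\|_F=1$. Since $P_{v_k}\to P_u$, this limit satisfies (8), contradicting Lemma 1. □

The recovery theorem is now proved. The rest of this section concerns noisy measurements.

*Proof of Theorem 2:* Put $\Delta=W-vv^*$, so that $\mathcal A(\Delta)=\omega-\nu$. Comparison with the feasible pair $(vv^*,\omega)$ gives $\langle M,\Delta\rangle\le\mu\phi(\omega)-\mu\phi(\nu)$. Moreover, $\lambda^{\mathrm T}y\le\mu_0\phi(y)$ for every $y\in\mathbb R^m$. Together with the triangle inequality, these facts yield
$$\langle H,\Delta\rangle+(\mu-\mu_0)\,\phi(\mathcal A(\Delta))\ \le\ \langle M,\Delta\rangle+\mu\,\phi(\omega-\nu)\ \le\ 2\mu\,\phi(\omega). \tag{9}$$
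By (5) and $W\succeq0$, it follows that
$$\kappa\langle P_v,W\rangle\le\langle H,W\rangle=\langle H,\Delta\rangle\le2\mu\,\phi(\omega).$$
Let $t=\operatorname{trace}\{W\}$. Then $\alpha vv^*=t(I-P_v)$, and $\|W\|_F\le t$ because $W\succeq0$. Expanding the square gives
$$\|W-\alpha vv^*\|_F^2=\|W\|_F^2-t^2+2t\langle P_v,W\rangle\le\frac{4\mu\,\phi(\omega)\,t}{\kappa}.$$
This is (7). Finally, $t>0$ whenever $W\ne0$. □

*Proof of Proposition 1:* On the closed cone $\mathcal K=\{D\in\mathbb H^n:P_vDP_v\succeq0\}$, consider
$$g(D)=\langle H,D\rangle+(\mu-\mu_0)\,\phi(\mathcal A(D)).$$
Both terms are nonnegative on $\mathcal K$, since (5) gives $H\succeq0$ and $\langle H,D\rangle=\langle H,P_vDP_v\rangle$. By Lemma 1, applied to $v$ and $H$, they vanish together only at $D=0$. Hence $g$ has a positive minimum $c$ on the compact set $\{D\in\mathcal K:\|D\|_F=1\}$. Since $\Delta=W-vv^*$ lies in $\mathcal K$, homogeneity and (9) give
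$$c\,\|\Delta\|_F\le g(\Delta)\le2\mu\,\phi(\omega).$$
Take $C=2\mu/c$. □

## VI. Illustrative Example

A two-bus example shows that neither the exception $W=0$ in Theorem 2 nor the strict inequality in Proposition 1 can be removed. Take $\rho=1$, unit weights $\sigma_r$, and
$$\mathcal A(W)=\big(W_{11},\ 2\operatorname{Re}W_{12},\ 2\operatorname{Im}W_{12}\big),\qquad M=\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$
Every state $v=(1,z)^{\mathrm T}$ is observable. Indeed, if $h\in\mathcal E$ and $\mathcal A(vh^*+hv^*)=0$, then the first measurement gives $h_1=0$ and the other two give $h_2=0$. Assumptions 1 and 2 therefore both hold.

Let $v=(1,0)^{\mathrm T}$ and $\omega=0$. The vector $\lambda=(-1,1,0)$ gives $H=\operatorname{diag}(0,1)$, so it is a dual certificate with $\kappa=\mu_0=1$. For $\mu=1$, eliminating $\nu$ turns the objective of (6) into
$$\big(W_{11}+|1-W_{11}|\big)+2\big(|\operatorname{Re}W_{12}|-\operatorname{Re}W_{12}\big)+2|\operatorname{Im}W_{12}|+W_{22}.$$
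This is at least $1$ for $W\succeq0$, with equality at $W=s\,vv^*$ for every $s\in[0,1]$. In particular, $W=0$ is optimal although there is no noise. For this minimizer, the inequality in (7) fails for every $\alpha>0$, and the bound of Proposition 1 fails for every $C$.

## VII. Conclusion

When an observable state spans the null space of a positive semidefinite cost, exactness of the SDP relaxation near that state follows from a linear algebra lemma and compactness of the unit sphere. This proves the recovery theorem of Madani, Lavaei and Baldick without constructing a dual solution, and their certificate criterion follows as a corollary. For an observable state with a dual certificate and a sufficiently heavy WLAV penalty, their error bound follows from one comparison of objective values and one expanded square.
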